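# Reverse Diffusion with a Frozen Denoiser: Optimal Sampling under Weak Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $p_*\propto e^{-f}$ on $\mathbb R^d$ when $f$ is smooth, $\nabla^2 f\succeq-\kappa I$, and $\mathbb E_{p_*}XX^\top\preceq I$. We assume no isoperimetry, mixture structure, or regularity of the diffusion scores. Standard perturbation arguments give $\exp(O(\kappa d))$ queries. We show that the query complexity is polynomial for $\kappa\le c/\sqrt d$ and equals $\exp(\tilde\Theta(\kappa^{3/2}d))$ for $C/\sqrt d\le\kappa\le1$. A constant-factor change in curvature therefore moves it from polynomial to $\exp(\tilde\Theta(d^{1/4}))$. Both upper bounds come from reverse diffusion Monte Carlo. Above the threshold, the algorithm replaces each intractable denoiser by the denoiser at one fixed, log-concave noise level, and then reweights. On the same class, Langevin dynamics can have relaxation time $\exp(\Omega(\kappa d))$. Reverse diffusion thus improves on it superpolynomially and is optimal among all algorithms, up to logarithmic factors in the exponent.

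## 1 Introduction

Reverse diffusion Monte Carlo (rdMC), introduced by Huang et al. (2024a), samples from an unnormalized density by simulating a reverse diffusion. It computes each score as the mean of a Gaussian denoising posterior. Two requirements compete. The initial noise must be large enough for the noisy target to look Gaussian, but small enough for the posterior to be easy to sample. When these ranges do not meet, the inner problem can be as hard as the original one. This leads to the question:

> *How much non-convexity can a training-free reverse diffusion handle, and can any other sampler do better?*

We answer it for targets with two basic properties: the second moment is at most one in every direction, and the Hessian of the potential is at least $-\kappa I$. On a ball of radius $O(\sqrt d)$, which holds most of the mass, such a potential is within $O(\kappa d)$ of a convex function. Methods for nearly log-concave densities therefore cost $\exp(O(\kappa d))$, up to polynomial factors. To our knowledge this was the best bound for the class. At fixed accuracy, our results are as follows.

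| Curvature | Perturbation bound | This paper |
|---|---|---|
| $\kappa\le c/\sqrt d$ | $\exp(O(\kappa d))$ | $\mathrm{poly}(d)$ |
| $C/\sqrt d\le\kappa\le1$ | $\exp(O(\kappa d))$ | $\exp(\tilde\Theta(\kappa^{3/2}d))$ |

**Contributions.** First, we show that one reverse step from pure noise has total variation (TV) error $O(\kappa\sqrt d)$ (Theorem 1). Second, for larger $\kappa$, we show that a reverse diffusion with a *frozen* denoiser stays within Kullback–Leibler (KL) divergence $\tilde O(\kappa^{3/2}d)$ of the exact one. Importance resampling then removes the error (Theorem 2). Third, we prove a matching lower bound for all randomized algorithms, on targets for which Langevin dynamics has relaxation time $\exp(\Omega(\kappa d))$ (Theorem 3).

## 2 Preliminaries

**Sampling beyond log-concavity.** Bounded perturbations of convex potentials can be sampled at a cost exponential in the perturbation (Applegate & Kannan, 1991; Belloni et al., 2015). Ma et al. (2019) and Chak (2024) treat potentials that are strongly convex outside a ball. For general smooth potentials, Ge et al. (2018) prove an exponential lower bound, and He & Zhang (2025) determine the complexity under a second moment bound. These lower bounds correspond to the endpoint $\kappa\asymp1$ here.

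**Diffusion-based Monte Carlo.** Huang et al. (2024a) assume Lipschitz scores along the entire diffusion. Under that assumption, Huang et al. (2024b) obtain quasi-polynomial complexity. He et al. (2025) obtain polynomial complexity for a fixed Lipschitz constant, starting at a noise variance that scales with $\mathbb E|X|^2$. Vacher et al. (2025) treat fixed dimension. Grenioux et al. (2024) seek a noise level at which both the marginal and the posterior are log-concave. We require neither such a level nor Lipschitz scores.

**Stochastic localization.** Our analysis uses the localization process of Eldan (2013) and recent results on log-concave measures (Klartag, 2023; Klartag & Lehec, 2025). The time scale $1/\sqrt d$ also occurs in the analysis of log-concave targets by Lee & Vempala (2017).

**Setting.** A query at $x$ returns $f(x)$ and $\nabla f(x)$. Complexity means the expected number of queries, in the worst case over targets. For $X\sim p_*$, we use two assumptions.

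- **[B1]** The gradient $\nabla f$ is $\beta$-Lipschitz, and $f+\frac\kappa2|\cdot|^2$ is convex, where $0<\kappa\le1$.
- **[B2]** The matrix $\Sigma=\mathbb E XX^\top$ satisfies $\Sigma\preceq I$.

We write the forward process as $X+\sigma Z$, where $Z$ is standard Gaussian. It is a rescaled Ornstein–Uhlenbeck process with $\sigma^2=e^{2t}-1$. Throughout, $c,C$ and the constants implicit in $\lesssim$ are absolute, and $d$ exceeds an absolute constant.

## 3 The Frozen-Denoiser Approach

### 3.1 A denoiser that can be computed

Set $s=2\kappa$ and $F=f+\kappa|\cdot|^2$. Then $F$ is $\kappa$-strongly convex. Define
$$q_v(x)\propto e^{\langle v,x\rangle-F(x)},\qquad a(v)=\mathbb E_{q_v}x,\qquad A(v)=\mathrm{Cov}(q_v).$$
We have $\nabla a(v)=A(v)\preceq I/\kappa$. By Bayes' rule, the law of $X$ given
$$V=sX+\sqrt s\,Z$$
is $q_V$. The denoiser at noise variance $1/s$ is therefore $y\mapsto a(sy)$, and a Langevin inner loop estimates it in polynomial time. We use this same function at all larger noise levels.

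### 3.2 Why freezing works: intuition

Changing the tilt $v$ moves $a(v)$ far only in directions where $q_v$ is wide. A typical posterior cannot have many such directions. An independent posterior would be narrow in most of them, by [B2]. Transporting it partway toward the wide one would then gain more entropy than it costs in energy, contradicting the Gibbs variational principle.

Quantitatively, about $\kappa d/\sigma$ directions can have a large width $\sigma$. Hiding a mode under curvature $-\kappa$ takes width about $\kappa^{-1/2}$. This leaves about $\kappa^{3/2}d$ directions in which to hide one.

### 3.3 Algorithm

Let $\ell=\log^3d$ and $\tau_*=c_*\sqrt\kappa/\ell$, where $c_*$ is a sufficiently small absolute constant. Let $L\ge0$ be the largest integer with $2^Ls\le\tau_*$, taking $L=0$ if there is none. Put $\sigma_j^2=2^j/s$, and let $\varphi_r$ denote the density of $N(0,rI)$.

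**Algorithm 1: rdMC with a frozen denoiser.** The inputs are a sample size $N$ and a tolerance $\eta$. Perform steps 1–3 independently $N$ times.

1. Draw $y_L\sim N(0,\sigma_L^2I)$.
2. For $j=L-1,\dots,0$, compute an estimate $\hat a_j$ of $a(sy_{j+1})$ with mean squared error at most $1$, and draw
$$y_j\sim N\big(\tfrac12(y_{j+1}+\hat a_j),\ \tfrac12\sigma_j^2I\big).$$
3. Compute an estimate $\hat p$ of $\int e^{-f(x)-s|x-y_0|^2/2}dx$, with relative error $\eta$ and failure probability $\eta/N$. Give the trajectory the weight
$$\frac{\hat p}{\varphi_{\sigma_L^2}(y_L)}\prod_{j<L}\frac{\varphi_{\sigma_j^2}(y_{j+1}-y_j)}{\varphi_{\sigma_j^2/2}\big(y_j-\frac12(y_{j+1}+\hat a_j)\big)}.$$

Select one trajectory with probability proportional to its weight. Return a sample within TV distance $\eta$ of $q_{sy_0}$.

Every subproblem is strongly log-concave, and each trajectory has $O(\log d)$ steps when $\kappa\ge1/d$.

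## 4 Analyses and Examples

### 4.1 Polynomial complexity below the threshold

For small curvature, neither the outer loop nor the weights are needed.

**Theorem 1.** *If [B1] holds and $\Sigma$ is finite, then*
$$\mathrm{TV}\big(p_*,\ \mathbb E_Z\,q_{\sqrt sZ}\big)\le C\kappa\|\Sigma\|_F .$$
*In particular, if [B2] also holds and $\kappa\le c\epsilon/\sqrt d$, then $\mathrm{poly}(d,\beta,1/\epsilon)$ queries suffice for TV error $\epsilon$.*

The usual initialization estimate gives error $O(\sqrt{\kappa\,\mathrm{tr}\,\Sigma})$, which requires $\kappa\lesssim\epsilon^2/d$ under [B2].

### 4.2 Overall complexity above the threshold

The central estimate says that the frozen denoiser tolerates much more noise than it was designed for.

**Proposition 1.** *Assume [B1], [B2], $\kappa\ge1/d$ and $s\le\tau_*$. If $0\le\tau\le\tau_*$ and $\xi\sim N(0,\tau I)$ is independent of $V$, then*
$$\mathbb E|a(V+\xi)-a(V)|^2\lesssim\frac{\tau d}{\sqrt\kappa}+\frac{\tau^2\ell^2d}{\kappa}+1 .$$

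Strong convexity alone would give $\tau d/\kappa^2$.

**Theorem 2.** *Assume [B1], [B2] and $\kappa\ge1/d$. For every $\epsilon\in(0,1)$, Algorithm 1 with suitable $N,\eta$ has TV error at most $\epsilon$ and complexity*
$$\mathrm{poly}(d,\beta,1/\epsilon)\cdot\exp\Big(\frac C\epsilon\big(1+\kappa^{3/2}d\log^3d\big)\Big).$$

### 4.3 Optimality and comparison with Langevin dynamics

**Theorem 3.** *Let $C/\sqrt d\le\kappa\le1$. There is a family of targets satisfying [B1] and [B2], with $\beta$ an absolute constant, such that:*

1. *Every randomized algorithm with TV error at most $1/4$ on the family has complexity at least $\exp(c\kappa^{3/2}d)$.*
2. *Every target in the family has Poincaré constant, and hence Langevin relaxation time, at least $\exp(c\kappa d)$. The bottleneck separates two sets of probability at least $c$.*

*Example: the critical scale.* At $\kappa=C/\sqrt d$, Langevin dynamics can have relaxation time $\exp(\Omega(d^{1/2}))$. Algorithm 1 uses $\exp(\tilde O(d^{1/4}))$ queries, and every algorithm needs $\exp(\Omega(d^{1/4}))$.

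*Example: asymptotically convex potentials.* To handle heavy tails, Huang et al. (2024a, Assumption A4) require $f+r|\cdot|^2$ to be convex outside radius $c_R/r^n$, for every $r>0$. They also assume Lipschitz scores at all times. Smoothness of $f$ cannot replace the latter assumption in a polynomial guarantee.

**Corollary 4.** *Fix $n>1$. For large $d$, sampling to TV error $1/4$ from $O(1)$-smooth targets satisfying [B2] and this tail condition with $c_R=20$ requires $\exp(cd^{1-3/(4n)})$ queries.*

**Conclusion.** At fixed accuracy, reverse diffusion attains both the polynomial threshold and, up to $\log^3d$, the optimal exponent above it. We have not determined the critical constant or the optimal dependence on $\epsilon$. The normalization [B2] is assumed to be given, as is usual for sampling from well-rounded distributions.

## A Proof Sketch

For Theorem 1, adding $sX'$ to the tilt barely changes the posterior if $X'$ is an *independent* sample. The new tilt is symmetric in $X$ and $X'$. This symmetry lets us remove $sX$ as well.

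For Proposition 1, we compare $q_{V+\xi}$ with an exact posterior that receives the same noise in its narrow directions. Sharing the noise cancels the leading term of the transport cost. We make the comparison twice. With an independent posterior, it bounds the large eigenvalues of $A(V+\xi)$. With the posterior of $X$ itself, it then bounds the displacement of the mean.

For Theorem 3, we take a product of blocks of dimension $k\asymp\kappa^{3/2}d$. In each block, a rare large coordinate opens a wide ball, and the block's conditional mass moves to hidden protrusions of that ball. The rarity keeps the covariance bounded.

## B Notations and Standard Facts

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Also, $|u|_A^2=u^\top Au$, and $h$ denotes differential entropy.

**(F1)** A centered log-concave real random variable satisfies $\mathbb E|y|^3\le C(\mathbb Ey^2)^{3/2}$. An isotropic log-concave vector satisfies $\mathbb E|y|^{12}\le Cd^6$. Both follow from Borell's lemma.

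**(F2)** A log-concave measure with covariance $A$ has Poincaré constant at most $C\|A\|\log d$ (Klartag, 2023).

**(F3)** A log-concave vector $y$ in $\mathbb R^k$ satisfies $h(y)\ge\frac12\log\det\mathrm{Cov}(y)-Ck$ (Klartag & Lehec, 2025).

**(F4)** Between two measures with smooth, strongly convex potentials, the Brenier map is bi-Lipschitz (Caffarelli, 2000). Its Jacobian is symmetric positive definite almost everywhere.

**(F5)** For $\xi\sim N(0,\tau I)$ and Lipschitz vector fields $g_1,g_2$ with $\mathbb Eg_1(\xi)=0$,
$$\mathbb E\langle g_1(\xi),g_2(\xi)\rangle=\tau\int_0^1\mathbb E\langle\nabla g_1(\xi_u),\nabla g_2(\xi)\rangle_F\,du,$$
where $\xi_u$ is a Gaussian copy of $\xi$ with correlation $u$.

**(F6)** We can sample $q_v$ to TV error $\eta$ and estimate its mean with mean squared error $1$. We can also estimate its normalizing constant to relative error $\eta$ with failure probability $\delta$. Each task costs a polynomial in $d$, $\beta$, $1/\kappa$, $1/\eta$, $\log(1/\delta)$ and $\log(2+|v|+|\nabla f(0)|)$ (Durmus & Moulines, 2019; Ge et al., 2020). The last parameter accounts for gradient descent to the mode. Under [B2], $|\nabla f(0)|\le\beta\sqrt d$, because $\mathbb E\nabla f(X)=0$.

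**(F7)** Observe a log-concave vector $y$ through $rMy+B_r$, where $M$ is a fixed matrix and $B$ is an independent Brownian motion. Posterior expectations satisfy $d\,\mathbb E_rg=\mathrm{Cov}_r(g,My)\,d\tilde B_r$ for a Brownian motion $\tilde B$. With $\bar y=y-\mathbb E_ry$, the posterior covariance satisfies
$$dA_r=\sum_iH_i\,d\tilde B^i_r-A_rM^\top MA_r\,dr,\qquad H_i=\mathbb E_r[\bar y\bar y^\top(M\bar y)_i].$$
These are the stochastic localization equations.

## C Main Proofs

### C.1 Proof of Theorem 1

We use the self-concordance of the log-Laplace transform, as in Bubeck & Eldan (2015). Hölder's inequality and (F1) give
$$\Big|\frac d{dr}|u|^2_{A(v+rb)}\Big|\le C|b|_{A(v+rb)}\,|u|^2_{A(v+rb)}.$$
Integrate first with $u=b$ and then with general $u$. For a small absolute constant $c_1$, the condition $|b|_{A(v)}\le c_1$ implies
$$\tfrac12A(v)\preceq A(v+rb)\preceq2A(v)\quad(0\le r\le1),\qquad \mathrm{TV}(q_v,q_{v+b})\le|b|_{A(v)}.\tag{1}$$
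The last bound follows from Pinsker's inequality and $\mathrm{KL}(q_{v+b}\|q_v)\le\langle b,a(v+b)-a(v)\rangle\le2|b|^2_{A(v)}$.

Let $X'$ be an independent copy of $X$, and put $V'=sX'+\sqrt sZ$, with the same $Z$ as in $V$. Define
$$\alpha=s|X'|_{A(V)},\qquad\alpha'=s|X|_{A(V')}.$$
Since $X'$ is independent of $V$ and $\mathbb EA(V)\preceq\Sigma$,
$$\mathbb E\alpha'^2=\mathbb E\alpha^2=s^2\,\mathrm{tr}(\Sigma\,\mathbb EA(V))\le s^2\|\Sigma\|_F^2.$$
Suppose $\alpha,\alpha'\le c_1/2$. Since $V+sX'=V'+sX$, two applications of (1) give
$$A(V)\preceq2A(V+sX')\preceq4A(V').$$
Hence $s|X|_{A(V)}\le2\alpha'\le c_1$. A third application, with $b=-sX$, gives $\mathrm{TV}(q_V,q_{\sqrt sZ})\le2\alpha'$.

In all cases, therefore, $\mathrm{TV}(q_V,q_{\sqrt sZ})\le C(\alpha+\alpha')$. Take expectations and use $\mathbb Eq_V=p_*$. For the complexity claim, increase $\kappa$ to $c\epsilon/\sqrt d$ and apply (F6). ∎

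### C.2 Proof of Theorem 2

Proposition 1 is proved in Appendix D. Let $Y_0=V/s$, and obtain $Y_{j+1}$ from $Y_j$ by adding independent $N(0,\sigma_j^2I)$ noise. Then $Y_j$ is $X$ plus noise of variance $\sigma_j^2$. Given $Y_{j+1}$, generate $\hat a_j$ by the algorithm's estimator. Let $\mathsf P$ be the joint law of the $Y_j$ and $\hat a_j$. Let $\mathsf Q$ be the law of a trajectory of Algorithm 1. With the exact integral in place of $\hat p$, the weight in step 3 is proportional to $\omega=d\mathsf P/d\mathsf Q$.

**Error of a trajectory.** By convexity of KL, the initial distribution contributes at most
$$\frac{\mathbb E|X|^2}{2\sigma_L^2}\le\frac{s^2d}{\tau_*}\lesssim\ell\kappa^{3/2}d.$$
Let $m_j(y)=\mathbb E[X\mid Y_j=y]$. By Tweedie's formula, the exact reverse kernel at level $j$ has score $(m_j(y)+Y_{j+1}-2y)/\sigma_j^2$. The algorithm's Gaussian kernel has the same score with $\hat a_j$ in place of $m_j(y)$.

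The Gaussian log-Sobolev inequality bounds the expected KL divergence between these kernels by
$$\frac{\mathbb E|m_j(Y_j)-\hat a_j|^2}{4\sigma_j^2}\le\frac{\mathbb E|a(V)-\hat a_j|^2}{4\sigma_j^2}.$$
The second bound is Jensen's inequality, since $m_j(Y_j)=\mathbb E[a(V)\mid Y_j,Y_{j+1},\hat a_j]$.

Now $sY_{j+1}=V+\xi$, where $\xi$ has variance at most $2^{j+1}s\le\tau_*$. By Proposition 1, level $j$ contributes at most
$$C\big(\kappa^{3/2}d+\kappa\,2^js\,\ell^2d+2^{-j}\big).$$
The chain rule gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)+1\le K:=C(1+\ell\kappa^{3/2}d).\tag{2}$$

**Resampling.** We use the relation between KL and importance sample size (cf. Chatterjee & Diaconis, 2018). Take $\eta=\epsilon/6$ and $N=\lceil e^{K/\eta}/\eta\rceil$. Since $\mathbb E_{\mathsf P}(\log\omega)_+\le K$, we have $\mathsf P(\omega>e^{K/\eta})\le\eta$.

Replace each failed integral estimate by its exact value. This changes the run with probability at most $\eta$. By Jensen's inequality and $\mathbb E_{\mathsf Q}\omega=1$, the selected trajectory then has density at least
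$$(1-2\eta)\frac N{N+\omega}$$
relative to $\mathsf P$. Its TV distance from $\mathsf P$ is at most $4\eta$. Under $\mathsf P$, an exact draw from $q_{sY_0}$ has law $p_*$. The total error is therefore at most $6\eta$.

The map $y\mapsto a(sy)$ is $2$-Lipschitz and $L=O(\log d)$. All tilts thus have polynomially bounded second moments under $\mathsf Q$. By (F6), each trajectory has polynomial expected cost. ∎

### C.3 Proof of Theorem 3

Hiding vertices outside a ball is a classical device in oracle lower bounds (see Brieden et al., 2001). We embed it in a smooth target with bounded covariance and weak negative curvature.

**Parameters.** Let $1\le\gamma\le c_0\sqrt d$, where $c_0$ is sufficiently small. Set
$$D=\gamma\sqrt d,\quad k=\lceil\gamma^{3/2}d^{1/4}\rceil,\quad r=D/\sqrt k,\quad m=\lfloor d/(2k)\rfloor,\quad R=1217.$$
Then $\gamma^2\le k\le2\sqrt{c_0}D$, and $m$ is large. The constants in the expressions $e^{Ck}$ below do not depend on $c_0$.

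Let $B$ be the Euclidean unit ball of $\mathbb R^k$, and let $B_1$ be its $\ell_1$ unit ball. For an orthonormal basis $\theta=(\theta_1,\dots,\theta_k)$, define
$$K_\theta=\mathrm{conv}(B,\pm R\theta_1,\dots,\pm R\theta_k),\qquad\rho(u)=\sqrt k\,\|u\|_{K_\theta},$$
$$U_\theta=\{u:\max_i|\langle u,\theta_i\rangle|>|u|/R\}.$$
If $u\ne0$ lies outside $U_\theta$, then $u/|u|$ belongs to the polar body $K_\theta^\circ$. Hence $\rho(u)=\sqrt k|u|$ outside $U_\theta$.

**One block.** For $(z,u)\in\mathbb R^k\times\mathbb R^k$, let
$$G_\theta(z,u)=\max\Big\{\langle v,z\rangle+\langle w,u\rangle-\tfrac12|v|^2-\tfrac12|w|^2\Big\},\tag{3}$$
where the maximum is over
$$\lambda\in[0,1],\qquad\|v\|_\infty\le(2-\lambda)\gamma,\qquad w\in\lambda\sqrt kK_\theta^\circ.$$
The feasible pairs $(v,w)$ form a convex set. Thus $G_\theta$ is convex and $1$-smooth, and its gradient is the maximizing pair.

Fix a smooth nondecreasing function $\chi$ that equals $0$ below $18$ and $1$ above $19$. The block potential is
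$$g_\theta(z,u)=G_\theta(z,u)+\tfrac12\mathrm{dist}^2(z,\sqrt dB_1)-\tfrac b2|z|^2-\Psi(u),\qquad\Psi(u)=10k\,\chi(|u|/r).$$
We will choose $b\in[0,8\gamma/\sqrt d]$. Since $\|\nabla^2\Psi\|\lesssim k/r^2\lesssim\gamma/\sqrt d$, this potential is $3$-smooth and has curvature at least $-C\gamma/\sqrt d$.

Let $\psi_t(x)=\max_{|v|\le t}(vx-v^2/2)$ be the Huber function, and define
$$S(z)=\tfrac12\sum_i\psi_{2\gamma}(z_i),\qquad S_-(z)=\gamma\sum_i(|z_i|-2\gamma)_+.$$
We have $\partial_t\psi_t(x)=(|x|-t)_+$ and $\gamma\sum_i(|z_i|-\gamma)_+\le S$. For fixed $\lambda$, the maximum over $v$ in (3) therefore lies between $2S-\lambda S$ and $2S-\lambda S_-$. The maximum over $w$ lies between $\lambda\rho-k/2$ and $\lambda\rho$. Consequently,
$$(\rho-S)_+-k/2\le G_\theta-2S\le(\rho-S_-)_+.\tag{4}$$

**The rare event.** The marginal of $z$ has unnormalized density
$$\exp\big(-2S+\tfrac b2|z|^2-\tfrac12\mathrm{dist}^2(z,\sqrt dB_1)\big)\,I(z),\qquad I(z)=\int e^{2S-G_\theta+\Psi}du.$$
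Since $\sqrt k|u|/R\le\rho(u)\le\sqrt k|u|$, inequality (4) gives
$$e^{-k}\le I(z)\le\int e^{\rho/4}e^{2S-G_\theta+\Psi}du\le e^{Ck+S/2}.\tag{5}$$
For the lower bound, integrate over $[0,1]^k$. For the upper bound, use $(\rho-S)_+\ge(\rho-S)/2$ and $\int e^{-\rho/4}\le e^{Ck}$. Integrating over $z\in[0,1]^k$ shows that the block's normalizing constant is at least $e^{-Ck}$.

Define
$$O=\{z:\|z\|_\infty\ge\sqrt d/16,\ S(z)\le16D\}.$$
On $O$, we have $S\ge S_-\ge D/32$. Outside $O$, we claim that
$$\tfrac b2|z|^2-\tfrac12\mathrm{dist}^2(z,\sqrt dB_1)\le S/2.$$
If $\|z\|_\infty<\sqrt d/16$, this follows coordinatewise from $\psi_{2\gamma}(x)\ge\min(x^2/2,\gamma|x|)$. If $S>16D$, use $|z|\le\sqrt d+\mathrm{dist}(z,\sqrt dB_1)$ to bound the left side by $bd\le8D$.

The unnormalized marginal outside $O$ is thus at most $e^{Ck-S}$. Since $\int e^{-S/2}dz\le e^{Ck}$,
$$\mathbb P(z\notin O,\ S\ge x)\le e^{Ck-x/2}.\tag{6}$$

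At $b=0$, (5) gives $\mathbb P(O)\le e^{Ck-D/32}<6/m$. At $b=8\gamma/\sqrt d$, the cube $\sqrt de_1+[0,1]^k\subset O$ has unnormalized mass at least $e^{2D-2\gamma-Ck}\ge e^D$. The complement of $O$ has unnormalized mass at most $e^{Ck}$, so $\mathbb P(O)\ge1/2$. By continuity, we can choose $b$ so that
$$\mathbb P(O)=6/m.\tag{7}$$
Rotating $u$ shows that the same $b$ works for every $\theta$.

**Covariance.** For $1\le z_i\le\sqrt d/16$, formula (3) gives $\partial_{z_i}G_\theta\ge\min(z_i,\gamma)$. The distance term is even and convex in $z_i$. Hence
$$\partial_{z_i}g_\theta\ge\min(z_i,\gamma)-bz_i\ge1/2,$$
and $\mathbb E[z_i^2;\,|z_i|\le\sqrt d/16]\le C$.

We also have $|z|^2\le4S+4S^2/\gamma^2$. The event $O$ therefore contributes $O(d/m)=O(k)$ to $\mathbb E|z|^2$. By (6), the event $S>16D$ contributes $O(1)$. Thus $\mathbb E|z|^2\lesssim k$.

By (5), $\mathbb E[e^{\rho/4}\mid z]\le e^{Ck+S/2}$, which implies $\mathbb E[\rho^2\mid z]\lesssim(k+S)^2$. Using (6) and (7),
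$$\mathbb E|u|^2\lesssim k+\frac{\mathbb ES^2}k\lesssim k+\frac{D^2}{mk}\lesssim k+\gamma^2\lesssim k.$$
The block law is invariant under signed permutations of $z$. It is separately invariant under signed permutations of $u$ in the basis $\theta$. It is therefore centered, with covariance at most $CI$.

**Location of the mass.** Fix $z\in O$. For $u\notin U_\theta$, inequality (4) gives
$$e^{2S-G_\theta+\Psi}\le e^{k/2-\sqrt k(|u|-16r)_++\Psi}\le e^{k/2-\frac12\sqrt k(|u|-16r)_+}\le e^{3k/2-k|u|/(16r)}.$$
The middle step uses $D\ge10k$ and $\Psi=0$ for $|u|\le18r$. The integral over $U_\theta^c$ is thus at most $e^{3k/2}(16r)^k\mathrm{vol}(B)$.

On the ball $\frac r{64}(R\theta_1+B)\subset\frac r{32}K_\theta$, we have $\rho\le S_-$ and $|u|\ge19r$. Hence $I(z)\ge e^{10k}(r/64)^k\mathrm{vol}(B)$. It follows that
$$\mathbb P(u\notin U_\theta\mid z)\le e^{-k}\qquad(z\in O).\tag{8}$$

Let $p_\theta$ be the product of $m$ such blocks, completed to dimension $d$ by standard Gaussian coordinates. Let $\mathcal U_\theta$ be the set on which some block has $u\in U_\theta$. By (7) and (8),
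$$p_\theta(\mathcal U_\theta)\ge1-e^{-3}>0.95.$$

**Query lower bound.** Form a reference potential by replacing $K_\theta$ with $B$ and keeping $b$ unchanged. This enlarges the feasible set in (3). The reference maximizer $w$ is a multiple of $u$, so it remains feasible for $K_\theta$ when $u\notin U_\theta$. The true and reference oracles therefore agree outside $\mathcal U_\theta$.

Choose $\theta$ uniformly. The spherical cap bound gives, for each fixed $x$,
$$\mathbb P_\theta(x\in\mathcal U_\theta)\le2mk\,e^{-k/(2R^2)}\le d\,e^{-k/(2R^2)}.$$
Run an algorithm on the reference oracle for at most $Q$ queries. Its queries and output are independent of $\theta$. If they all avoid $\mathcal U_\theta$, its run on the true oracle is identical. The probability that the true run halts within $Q$ queries and outputs a point of $\mathcal U_\theta$ is therefore at most $(Q+1)d\,e^{-k/(2R^2)}$.

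For a sampler with TV error $1/4$ and expected cost at most $Q/4$, this probability exceeds $0.4$. Since $k\ge d^{1/4}$, we obtain $Q\ge e^{ck}$.

**Langevin bottleneck.** Let $M$ be the largest absolute $z$-coordinate over all blocks. Take the function of $M$ that is $0$ below $\sqrt d/32$, is $1$ above $\sqrt d/16$, and is linear in between. On the intermediate region, some block has $z\notin O$ and $S\ge D/64$. By (6), that region has probability at most $e^{-cD}$.

By (6) and (7), the values $0$ and $1$ each have probability at least $c$. The function thus has variance at least $c$ and Dirichlet energy at most $e^{-cD}$.

Finally, rescale by an absolute constant so that $\Sigma\preceq I/2$. Choose $\gamma=\min(c\kappa\sqrt d,c_0\sqrt d)$. Then [B1] holds with constant $\beta$, while $k\asymp\kappa^{3/2}d$ and $D\asymp\kappa d$. ∎

### C.4 Proof of Corollary 4

Take $\kappa=d^{-1/(2n)}$ in the preceding construction. Add $\frac12(|x|-10\sqrt d)_+^2$ to every potential, including the reference. Markov's inequality shows that each target changes by at most $0.01$ in TV and that its density at most doubles. Thus [B2] and the query argument remain valid.

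The function $\frac12(t-10\sqrt d)_+^2-\frac\kappa2t^2$ is convex and increasing for $t\ge20\sqrt d$. The new potential therefore agrees with a convex function outside that radius. For $r\ge\kappa/2$, adding $r|x|^2$ makes it convex everywhere. For $r<\kappa/2$, we have $20/r^n\ge20\sqrt d$. ∎

## D Important Lemmas

We work under the hypotheses of Proposition 1. Let $\lambda_0\ge1$ be the absolute constant of Lemma 5 in Appendix E. Put $w=V+\xi$ and
$$H(\tau)=\mathbb E\sum_{i:\,\lambda_i(A(w))>\lambda_0}\lambda_i(A(w)).$$
Then $\mathbb E\,\mathrm{tr}A(w)\le\lambda_0d+H(\tau)$.

**The comparison posterior.** We use two choices of a triple $(X',Z',V')$. It is either $(X,Z,V)$ itself or an independent copy. In both cases $\xi$ is independent of both triples. Let $P$ project onto the eigenvectors of $A(V')$ with eigenvalue at most $\lambda_0$.

Let $q'$ be the law of $X'$ given $V'$ and $\tau PX'+P\xi$. Explicitly,
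$$q'(x)\propto\exp\Big(-F(x)+\langle V'+P\xi,x\rangle-\tfrac\tau2|P(x-X')|^2\Big).$$
Write $a',A'$ for its mean and covariance. Since $q'$ is an exact posterior, $\mathbb EA'\preceq I$.

Realize $\xi$ as a Brownian motion at time $\tau$. Let $A'_r$ be the corresponding posterior covariance at time $r\le\tau$. Put $q_{V'}$ in isotropic position and apply Lemma 3, with $M=PA(V')^{1/2}/\sqrt{\lambda_0}$ and time $\lambda_0\tau$. The event
$$\mathcal G=\{A'_r\preceq2A(V')\text{ for all }r\le\tau\}$$
has probability at least $1-d^{-100}$. On this event, $\|PA'_rP\|\le2\lambda_0$.

**The transport cost.** Let $T$ be the Brenier map from $q'$ to $q_w$. Put $\Delta(x)=T(x)-x$ and $J=\nabla T$. We retain the Jacobian remainder, as in quantitative transport inequalities (Cordero-Erausquin, 2017):
$$\mathcal E=\mathbb E_{q'}\Big[\langle\nabla F(T(x))-\nabla F(x),\Delta\rangle+\mathrm{tr}(J+J^{-1}-2I)\Big].$$
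Both terms are nonnegative, and
$$\mathcal E\ge\kappa\,\mathbb E_{q'}|\Delta|^2.\tag{9}$$

Let $U_0,U_1$ be the potentials of $q',q_w$. Integration by parts, justified by (F4), gives
$$\mathbb E_{q'}\langle\nabla U_0,\Delta\rangle=\mathbb E_{q'}\mathrm{tr}(J-I),\qquad\mathbb E_{q'}\langle\nabla U_1\circ T,\Delta\rangle=\mathbb E_{q'}\mathrm{tr}(I-J^{-1}).$$
Subtract these identities and write $\delta=a(w)-a'=\mathbb E_{q'}\Delta$. We obtain
$$\mathcal E=\langle V-V',\delta\rangle+\langle(I-P)\xi,\delta\rangle+\tau\langle P(a'-X'),\delta\rangle+\tau\,\mathbb E_{q'}\langle P(x-a'),\Delta\rangle.\tag{10}$$
Cauchy–Schwarz and (9) show that $\mathbb E\mathcal E<\infty$.

**Lemma 1 (Cancellation of the shared noise).** *For either choice of $(X',Z',V')$,*
$$\tfrac34\mathbb E\mathcal E\le\mathbb E\langle V-V',\delta\rangle+C\big(\tau H(0)+\tau H(\tau)+\tau^2\ell^2d+d^{-5}\big).$$

*Proof.* We bound the last three terms of (10).

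*Second term.* Given $V,V'$, the vector $(I-P)\xi$ is independent of $a'$. Gaussian integration by parts gives
$$\mathbb E\langle(I-P)\xi,\delta\rangle=\tau\,\mathbb E\,\mathrm{tr}((I-P)A(w))\le\tau\big(\lambda_0\mathbb E\,\mathrm{rank}(I-P)+H(\tau)\big).$$
By the definition of $P$, we have $\lambda_0\mathbb E\,\mathrm{rank}(I-P)\le H(0)$.

*Third term.* Since $a'$ is a posterior mean, $\mathbb E\langle P(a'-X'),a'\rangle=0$. Given $V,V'$, define
$$g(\xi)=\mathbb E[P(a'-X')\mid V,V',\xi].$$
It has mean zero over $\xi$, and its Jacobian is $\mathbb E[PA'P\mid V,V',\xi]$. Apply (F5) to $g$ and $a(V+\cdot)$. Use $PA'P\preceq2\lambda_0I$ on $\mathcal G$, and $A',A(w)\preceq I/\kappa$ otherwise. This gives
$$\tau\,\mathbb E\langle P(a'-X'),\delta\rangle\le2\lambda_0\tau^2\,\mathbb E\,\mathrm{tr}A(w)+d^{-97}\lesssim\tau^2(d+H(\tau))+d^{-97}.$$

*Fourth term.* Apply Lemma 4 to $y=A'^{-1/2}(x-a')$ and $g(y)=A'^{1/2}P\Delta(x)$. On $\mathcal G$, we have $\|A'^{1/2}P\|^2\le2\lambda_0$. By (9), the fourth term is then at most
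$$C\tau\ell\,\mathbb E_{q'}\|(J-I)A'^{1/2}\|_*+C\tau d^{-10}\kappa^{-1}\sqrt{\mathcal E}.$$
Split $J-I=J_1+J_2$ spectrally, where $J_2$ contains the eigenvalues of $J-I$ greater than $1$. The identity $x+x^{-1}-2=(x-1)^2/x$ gives
$$\mathbb E_{q'}\|J_1\|_F^2\le2\mathcal E,\qquad\mathbb E_{q'}\mathrm{tr}J_2\le2\mathcal E.$$
Hence
$$\mathbb E_{q'}\|(J-I)A'^{1/2}\|_*\le\sqrt{2\mathcal E\,\mathrm{tr}A'}+2\mathcal E/\sqrt\kappa.$$
Since $\tau\ell/\sqrt\kappa\le c_*$, Young's inequality bounds the fourth term on $\mathcal G$ by
$$\mathcal E/4+C\tau^2\ell^2\mathrm{tr}A'+Cd^{-18}.$$
Off $\mathcal G$, Cauchy–Schwarz bounds it by $\tau\sqrt{d\mathcal E}/\kappa\le\mathcal E/4+d^3$. Taking expectations completes the proof. ∎

**Lemma 2 (Few wide directions).** *For $0\le\tau\le\tau_*$, we have $H(\tau)\lesssim\sqrt\kappa\,d$.*

*Proof.* Take $(X',Z',V')$ to be an independent copy.

*Step 1: bounding the cost by the widths.* We have $V-V'=s(X-X')+\sqrt s(Z-Z')$. By (9),
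$$s\,\mathbb E\langle X-X',\delta\rangle\le\tfrac14\mathbb E\mathcal E+8\kappa d.$$
Since $Z$ is independent of $a'$, integration by parts gives $\sqrt s\,\mathbb E\langle Z,\delta\rangle=s\,\mathbb E\,\mathrm{tr}A(w)$. Since $Z'$ is independent of $w$ and $a'$ is a posterior mean,
$$-\sqrt s\,\mathbb E\langle Z',\delta\rangle=\mathbb E\langle V'-sX',a'\rangle=s\big(\mathbb E|X'|^2-\mathbb E|a'|^2\big)\le sd.$$
Lemma 1 and $\tau^2\ell^2\le\kappa$ now give
$$\mathbb E\mathcal E\lesssim\kappa d+\tau H(0)+(\kappa+\tau)H(\tau).\tag{11}$$

*Step 2: bounding the widths by the cost.* For $0\le t\le1$, let $\nu_t$ be the law of $x+t\Delta(x)$ with $x\sim q'$. The function
$$e(t)=\mathbb E_{q'}\big[F(x+t\Delta)-\log\det(I+t(J-I))\big]$$
is convex, and $e'(1)-e'(0)=\mathcal E$. Change of variables and the integration by parts for $U_0$ give
$$\mathrm{KL}(\nu_t\|q')=e(t)-e(0)-te'(0)+\tfrac{t^2\tau}2\mathbb E_{q'}|P\Delta|^2\le\Big(t+\frac{t^2\tau}{2\kappa}\Big)\mathcal E.\tag{12}$$

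Fix $\lambda\ge\lambda_0$. Let $\Pi$ project onto the eigenvectors of $A(w)$ with eigenvalue greater than $\lambda$, and let $n_\lambda$ be its rank. The matrix $A(V')$ is independent of $w$ and has mean at most $I$. Given $w$, the event $\mathrm{tr}(\Pi A(V'))\le2n_\lambda$ therefore has probability at least $1/2$.

If this event and $\mathcal G$ both hold, then $\mathrm{tr}(\Pi A')\le4n_\lambda$. Apply Lemma 5 to $\Pi x$ and $\Pi T(x)$. Together with data processing, it gives
$$n_\lambda\le\mathrm{KL}(\nu_t\|q'),\qquad t=\sqrt{\lambda_0/\lambda}.$$
Since $\mathcal E\ge0$, (12) implies
$$\mathbb En_\lambda\lesssim\Big(\frac1{\sqrt\lambda}+\frac\tau{\kappa\lambda}\Big)\mathbb E\mathcal E+d^{-99}.$$
No eigenvalue exceeds $1/\kappa\le d$, and $\tau\log d\le\sqrt\kappa$. Hence
$$H(\tau)=\lambda_0\mathbb En_{\lambda_0}+\int_{\lambda_0}^\infty\mathbb En_\lambda\,d\lambda\lesssim\kappa^{-1/2}\mathbb E\mathcal E+1.\tag{13}$$

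*Step 3: combining the bounds.* Substitute (11) into (13). The coefficient of $H(\tau)$ on the right is at most $C(\kappa+\tau)/\sqrt\kappa\le2Cc_*$. For small $c_*$, that term can be absorbed. Taking $\tau=0$ gives $H(0)\lesssim\sqrt\kappa d$. Substituting this bound proves the claim for every $\tau\le\tau_*$. ∎

**Proof of Proposition 1.** Now take $(X',Z',V')=(X,Z,V)$. Lemmas 1 and 2, together with (9), give
$$\mathbb E|a(w)-a'|^2\le\frac{\mathbb E\mathcal E}\kappa\lesssim\frac{\tau d}{\sqrt\kappa}+\frac{\tau^2\ell^2d}\kappa+1.$$
By (F7) and the bound on $\mathbb P(\mathcal G^c)$,
$$\mathbb E|a'-a(V)|^2=\int_0^\tau\mathbb E\|A'_rP\|_F^2\,dr\le\int_0^\tau\mathbb E\big[\|PA'_rP\|\,\mathrm{tr}A'_r\big]dr\le2\lambda_0\tau d+1.$$
The triangle inequality finishes the proof. ∎

## E Auxiliary Lemmas

The first lemma is Eldan's (2013) covariance argument, written for a general observation matrix.

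**Lemma 3.** *In (F7), suppose that $y$ is isotropic and $\|M\|\le1$. With probability at least $1-d^{-100}$, we have $A_r\preceq2I$ for all $r\le c/\log^2d$.*

*Proof.* Stop when $\|A_r\|$ reaches $2$. For a unit vector $u$, let $\Gamma=\mathbb E_r[\langle u,\bar y\rangle\bar y\bar y^\top]$. By Cauchy–Schwarz and (F2),
$$\|\Gamma\|_F^2=\mathrm{Cov}_r(\langle u,\bar y\rangle,\bar y^\top\Gamma\bar y)\lesssim\sqrt{\log d}\,\|\Gamma\|_F.$$
Thus $u^\top(\sum_iH_i^2)u=\|M\Gamma\|_F^2\le b:=C\log d$.

Let $N_r$ be the stopped martingale part of $A_r$. Itô's formula shows that $e^{-t^2br/2}\,\mathrm{tr}\,e^{tN_r}$ is a supermartingale for each $t>0$. The maximal inequality, with $t=1/(br_0)$, gives
$$\mathbb P\Big(\sup_{r\le r_0}\lambda_{\max}(N_r)\ge1\Big)\le d\,e^{-1/(2br_0)}.$$
Since $A_r\preceq I+N_r$ until stopping, the result follows. ∎

The next lemma plays the role of a bounded Stein kernel (cf. Fathi, 2019).

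**Lemma 4.** *If $y$ is isotropic and log-concave, and $g:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then*
$$\mathbb E\langle y,g(y)\rangle\le C\ell\,\mathbb E\|\nabla g\|_*+Cd^{-10}\sqrt{\mathbb E|g|^2}.$$

*Proof.* Use (F7) with $M=I$. The posterior at time $r$ is $r$-strongly log-concave. Let $(P_t)$ be its Langevin semigroup, and put $\phi=\int_0^\infty(P_t\,\mathrm{id}-\mathbb E_ry)\,dt$. Synchronous coupling shows that $\phi$ is $1/r$-Lipschitz. Integration by parts gives $\mathrm{Cov}_r(g,y)=\mathbb E_r[\nabla g\,\nabla\phi^\top]$. Therefore
$$\|\mathrm{Cov}_r(g,y)\|_*\le r^{-1}\mathbb E_r\|\nabla g\|_*.\tag{14}$$
Itô's isometry gives
$$\mathbb E\langle y,g\rangle=\mathbb E\,\mathrm{tr}\,\mathrm{Cov}_1(g,y)+\int_0^1\mathbb E\langle A_r,\mathrm{Cov}_r(g,y)\rangle_F\,dr.$$
By Lemma 3 and $A_r\preceq I/r$, we have $\|A_r\|\le C\log^2d$ except with probability $d^{-100}$. By (14), the first term and the nonexceptional part of the integral over $[d^{-20},1]$ contribute at most $C\ell\,\mathbb E\|\nabla g\|_*$.

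For the remaining parts, bound the integrand by $(\mathrm{tr}A_r)^{3/2}(\mathbb E_r|g|^2)^{1/2}$. By (F1), $\mathbb E(\mathrm{tr}A_r)^6\lesssim d^6$. Hölder's inequality bounds their total by $C(d^{-20}+d^{-25})d^{3/2}\sqrt{\mathbb E|g|^2}$. ∎

**Lemma 5.** *There is an absolute constant $\lambda_0\ge1$ with the following property. Let $x,y$ be arbitrarily coupled vectors in $\mathbb R^k$, each with a log-concave law. Suppose that $\mathrm{tr}\,\mathrm{Cov}(x)\le4k$ and $\mathrm{Cov}(y)\succeq\lambda I$, where $\lambda\ge\lambda_0$. For $t=\sqrt{\lambda_0/\lambda}$,*
$$\mathrm{KL}\big(\mathrm{Law}((1-t)x+ty)\,\|\,\mathrm{Law}(x)\big)\ge k.$$

*Proof.* Let $G$ be an independent standard Gaussian. Put $N=(1-t)x+G$ and $Y=ty+N$. By data processing, it suffices to compare $Y$ with $x+G$.

The variance bound gives $h(N),h(x+G)\le\frac k2\log(10\pi e)$. Also, $h(Y\mid ty)\ge h(G)\ge0$ and $h(ty\mid Y)\le h(N)$. By (F3),
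$$h(Y)=h(ty)+h(Y\mid ty)-h(ty\mid Y)\ge\tfrac k2\log\lambda_0-Ck.$$
Choose $\lambda_0$ so that $h(Y)\ge h(x+G)+3k$.

Let $e^{-U}$ be the density of $x+G$. The function $U$ is convex. Applying midpoint convexity with its minimizer gives $\int e^{-U/2}\le2^ke^{(\min U)/2}$. The Gibbs inequality then yields
$$h(Y)\le\tfrac12\mathbb EU(Y)+k\log2+\tfrac12\min U.$$
Since $\min U\le h(x+G)$, the divergence between the laws of $Y$ and $x+G$ is
$$\mathbb EU(Y)-h(Y)\ge h(Y)-h(x+G)-2k\log2\ge k.\qquad∎$$
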